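\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\vcdim}{VC-dim}
\DeclareMathOperator{\gnn}{GNN}
\newcommand{\Nb}{\mathbb{N}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\wlone}{$1$-\textsf{WL}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{A short proof that $1$-dimensional GNNs\\ have infinite VC dimension}
\author{Claude}
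\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph Neural Networks (GNNs) apply the same weights to graphs of every size, so even a very small network can have a large capacity. Dani\"els and Geerts showed that GNNs of width one, with an analytic non-polynomial activation function and a \emph{single parameter}, have infinite Vapnik--Chervonenkis (VC) dimension at every depth. We prove their theorem in a few lines, using complete graphs, two values of the sine function and continuity. The proof needs no bit extraction, no gadget graphs and no separate treatment of depth. It also gives slightly more, since all layers of the network may be identical. The same observation about complete graphs yields their result for piecewise linear activation functions.
\end{abstract}

\section{Introduction}
Graph Neural Networks (GNNs) compute a feature for each vertex of a graph by repeatedly combining it with the features of its neighbors. Two basic questions about them are which graphs they can tell apart, and how well they generalize from a sample.

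The first question is governed by the Weisfeiler--Leman test (\wlone), whose distinguishing power GNNs can match but not exceed \citep{morris19,xu19}. With an analytic non-polynomial activation function, one real feature per vertex is enough to match it \citep{amir23,bravo24}.

The second question is often studied through the Vapnik--Chervonenkis (VC) dimension \citep{vapnik95}; see \citet{survey25} for a survey of results on GNNs. On graphs of unbounded order, \citet{morris23} proved that piecewise linear GNNs of width and depth two have infinite VC dimension. \citet{dg24} lowered both numbers to one. Their main theorem reaches the same conclusion for analytic non-polynomial activation functions, with a single parameter.

Their proof of that theorem, the only one we know of, has three steps. First, a labeling is stored in the base-$4$ digits of the parameter, and a tail estimate shows that the sine function recovers each digit. Second, for each digit a graph is assembled from one special vertex and two regular graphs, with degrees tuned so that only the special vertex contributes to the output. Third, layers of a different form are added to reach the required depth.

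We avoid all three steps. On the complete graph $K_n$, the output of a sine network of any depth switches between $0$ and $n$ as the parameter varies, with period $4/n$. A large enough complete graph therefore receives both labels within each of finitely many given parameter intervals. This lets us enlarge any finite shattered set by one graph.

The underlying phenomenon is classical. The classifiers $r\mapsto\operatorname{sign}\sin(\gamma r)$ shatter arbitrarily large sets of reals, an example due to Levin and Denker \citep[see][]{vapnik95,burges98}, and subdividing intervals by ever faster oscillations is a standard argument. It is also well known that GNNs treat all vertices of a regular graph alike, and \citet{wittig26} use complete graphs to obtain infinite covering numbers. What we add is that, on complete graphs, the classical argument applies directly to GNNs of every depth.

\smallskip
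\noindent
This note contains the following:
\begin{itemize}
\item A short proof of the main theorem of \citet{dg24}, with their activation function. The whole argument consists of Lemma~\ref{lem:clique} and Proposition~\ref{prop:sin}. It applies to the architecture of \citet{bravo24} in which one layer is repeated, which the earlier proof treats at depth one.
\item A short proof of their theorem on piecewise linear activation functions, using the same architecture and the same lemma.
\end{itemize}

\section{Preliminaries}
We write $\Nb$ and $\Nb_{>0}$ for the non-negative and the positive integers, and $[n]$ for $\{1,\dots,n\}$.

\subsection{Graphs}
Graphs are finite, simple, undirected and vertex-labeled, and $\Gc$ is the set of all of them. In the graphs we construct, all vertices have the same label. The set of neighbors of a vertex $v\in V(G)$ is $N_G(v)$. We write $K_n$ for the complete graph on $n$ vertices and put $\Kc\coloneqq\{K_n\mid n\in\Nb_{>0}\}$.

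\subsection{Graph neural networks}
A GNN of \emph{depth} $L$ and \emph{width} at most $d$ keeps at each vertex a feature vector of dimension at most $d$, initially determined by the label. Each of its $L$ layers applies an update function to the feature of a vertex and the sum of the features of its neighbors. A readout function then turns the final features into a number $\xi(G)$. Following \citet{dg24}, we write $\gnn_{\textsl{pl}}(d,L)$ and $\gnn_{\textsl{anp}}(d,L)$ for the classes in which these functions are single layer perceptrons with piecewise linear, respectively analytic non-polynomial, activation functions.

We need only one architecture, which \citet{bravo24} use for unlabeled graphs. Given an activation function $a\colon\Rb\to\Rb$ and a parameter $\gamma\in(0,1)$, it computes
\[
h_v^{(0)}\coloneqq 1,\qquad
h_v^{(t)}\coloneqq a\Bigl(\gamma h_v^{(t-1)}+\gamma\sum_{u\in N_G(v)}h_u^{(t-1)}\Bigr)\quad\text{for }t\in[L].
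\]
The output is given by the \emph{sum readout} or by the \emph{perceptron readout},
\[
\xi_\gamma(G)\coloneqq\sum_{v\in V(G)}h_v^{(L)}
\qquad\text{or}\qquad
\xi_\gamma(G)\coloneqq a\Bigl(\gamma\sum_{v\in V(G)}h_v^{(L)}\Bigr).
\]
The proofs of \citet{dg24} use the former, while the latter meets the definition of the two classes literally. Unless stated otherwise, everything below holds for both. We fix either one and let $\Fc(a,L)\coloneqq\{\xi_\gamma\mid\gamma\in(0,1)\}$. This family has width one, and $\gamma$ is its only parameter.

\subsection{Generalization ability and VC dimension}
A GNN $\xi$ \emph{realizes} $\bx\in\{0,1\}^b$ on graphs $G_1,\dots,G_b$ if $\xi(G_j)>\frac23$ whenever $x_j=1$, and $\xi(G_j)<\frac13$ whenever $x_j=0$. A class $\Cc$ \emph{shatters} these graphs if each $\bx\in\{0,1\}^b$ is realized by some member of $\Cc$; the graphs are then necessarily distinct. The \emph{VC dimension} $\vcdim_\Xc(\Cc)$ is the supremum of all $b$ such that $\Cc$ shatters $b$ graphs from $\Xc$.

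Graphs shattered in this sense are also shattered in the sense of \citet{morris23}, who use non-strict inequalities, and in that of \citet{dg24}, who use one fixed threshold. Our lower bounds thus hold under both conventions.

\section{Formal statement of previous and new results}
The starting point is the following lower bound.

\begin{theorem}[\citealp{morris23}]
If $d,L\geq 2$, then $\vcdim_\Gc(\gnn_{\textsl{pl}}(d,L))=\infty$.
\end{theorem}

The next two theorems extend it, and they are the ones we reprove. The first removes the restriction on width and depth.

\begin{theorem}[\citealp{dg24}, Theorem 3.4]\label{th:pl}
If $d,L\in\Nb_{>0}$, then $\vcdim_\Gc(\gnn_{\textsl{pl}}(d,L))=\infty$.
\end{theorem}

The second is the main theorem.

\begin{theorem}[\citealp{dg24}, Theorem 3.5]\label{th:main}
If $d,L\in\Nb_{>0}$, then $\vcdim_\Gc(\gnn_{\textsl{anp}}(d,L))=\infty$, and this is witnessed by an architecture with a single parameter.
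\end{theorem}

In both cases we exhibit one activation function $a$ such that $\Fc(a,L)$ has infinite VC dimension for every $L$ (Propositions~\ref{prop:pl} and~\ref{prop:sin}). In the analytic case this holds already on $\Kc$. Our proofs use none of the cited results.

\section{Piecewise linear activation functions}\label{sec:pl}
We begin with the observation on which both proofs rest.

\begin{lemma}\label{lem:clique}
Suppose that $a(0)=0$ and that $y\coloneqq a(\gamma n)$ is $0$ or $1$. If $v$ lies in a connected component isomorphic to $K_n$, then $h_v^{(t)}=y$ for all $t\in[L]$.
\end{lemma}
\begin{proof}
The vertices of the component share one feature, which starts at $1$ and is updated by $h\mapsto a(\gamma nh)$. This map sends $1$ to $y$ and $0$ to $0$, so it fixes $y$.
\end{proof}

For Theorem~\ref{th:pl} we keep an idea of \citet{dg24}: the parameter selects a degree, and the network tests whether this degree occurs in the graph.

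\begin{proposition}\label{prop:pl}
Let $a(r)\coloneqq\max\{0,\min\{2r-1,2-r\}\}$ and $L\in\Nb_{>0}$. Then $\vcdim_\Gc(\Fc(a,L))=\infty$.
\end{proposition}
\begin{proof}
Let $b\in\Nb_{>0}$ and list the subsets of $[b]$ as $S_1,\dots,S_{2^b}$. For $j\in[b]$, let $G_j$ be the disjoint union of the graphs $K_{2^i}$ over all $i$ with $j\in S_i$. Take $\gamma=2^{-k}$ with $k\in[2^b]$. We have $a(1)=1$, and $a$ vanishes outside $(\frac12,2)$. By Lemma~\ref{lem:clique}, the final features on $K_{2^i}$ are therefore $1$ if $i=k$ and $0$ otherwise. Their sum over $G_j$ is $2^k$ if $j\in S_k$ and $0$ otherwise, and the perceptron readout turns these values into $1$ and $0$. With either readout, $\xi_\gamma$ realizes the indicator vector of $S_k$. Hence $G_1,\dots,G_b$ are shattered.
\end{proof}

This activation function has four linear pieces, so $\Fc(a,L)\subseteq\gnn_{\textsl{pl}}(d,L)$ for all $d\geq1$, and Theorem~\ref{th:pl} follows. We have not tried to keep the bitlength of $\gamma$ small, as the theorem does not involve it.

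\section{Analytic non-polynomial activation functions}\label{sec:anp}
With a periodic activation function, disjoint unions are no longer needed.

\begin{proposition}\label{prop:sin}
Let $a(r)\coloneqq\sin(\frac{\pi}{2}r)$ and $L\in\Nb_{>0}$. Then $\vcdim_\Kc(\Fc(a,L))=\infty$.
\end{proposition}
\begin{proof}
Let $y\in\{0,1\}$. If $\gamma n\in4\Zb+y$, then $a(\gamma n)=y$, so by Lemma~\ref{lem:clique} the output on $K_n$ is $ny$ for the sum readout and $a(\gamma ny)=y$ for the perceptron readout. Thus
\begin{equation}\label{eq:values}
\xi_\gamma(K_n)=0\ \text{ if }\gamma n\in4\Zb,
\qquad
\xi_\gamma(K_n)\geq1\ \text{ if }\gamma n\in4\Zb+1.
\end{equation}

We show by induction on $b$ that some $b$ complete graphs are shattered, the case $b=0$ being trivial. Suppose that $G_1,\dots,G_b\in\Kc$ are shattered. Each $\xi_\gamma(G_j)$ is continuous in $\gamma$, so each $\bx\in\{0,1\}^b$ is realized by all $\xi_\gamma$ with $\gamma$ in some non-empty open interval $I_\bx\subseteq(0,1)$. Choose $n$ so large that all $2^b$ intervals are longer than $4/n$. Then every $I_\bx$ contains a $\gamma$ with $\gamma n\in4\Zb$ and a $\gamma'$ with $\gamma'n\in4\Zb+1$. By~\eqref{eq:values}, $\xi_\gamma$ and $\xi_{\gamma'}$ realize $(\bx,0)$ and $(\bx,1)$ on $G_1,\dots,G_b,K_n$. So these $b+1$ graphs are shattered.
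\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The function $a(r)=\sin(\frac{\pi}{2}r)$ is analytic and not a polynomial. Hence $\gnn_{\textsl{anp}}(d,L)$ contains the single-parameter family $\Fc(a,L)$, which has infinite VC dimension on $\Kc\subseteq\Gc$ by Proposition~\ref{prop:sin}.
\end{proof}

\begin{remark}
On the way to Theorem~\ref{th:main}, \citet[Proposition 5.1]{dg24} construct a family of depth one, bitlength $\Oc(b)$ and VC dimension exactly $b$. Our proof does not need such a family, but complete graphs provide one as well, by the digit argument of Levin and Denker. Take $L=1$ and the sum readout, so that $\xi_\gamma(K_n)=n\sin(\frac{\pi}{2}\gamma n)$. For $\bx\in\{0,1\}^b$, let $\gamma_\bx$ have the octal expansion $0.c_1\dots c_b$, where $c_j=1$ if $x_j=1$ and $c_j=5$ otherwise. With $n_j\coloneqq4\cdot8^{j-1}$ we get
\[
\xi_{\gamma_\bx}(K_{n_j})=n_j\sin\bigl(2\pi\cdot8^{j-1}\gamma_\bx\bigr).
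\]
The fractional part of $8^{j-1}\gamma_\bx$ lies in $[c_j/8,(c_j+1)/8)$. The sine is therefore at least $1/\sqrt2>\frac23$ if $x_j=1$, and negative if $x_j=0$. These $2^b$ networks, whose parameter has $3b$ bits, thus shatter $K_{n_1},\dots,K_{n_b}$, and they are too few to shatter $b+1$ graphs.
\end{remark}

\section{Conclusion}
Single-parameter GNNs have infinite VC dimension for the same reason as the classifiers $\operatorname{sign}\sin(\gamma r)$, with the order of a complete graph in the role of $r$. Depth causes no difficulty, because a feature that reaches $0$ or $1$ in the first layer stays there. Some choice of activation function is unavoidable in this architecture. If $a$ is positive and increasing, like the logistic function, then induction on the layers shows that $\xi_\gamma(G)$ is non-decreasing in $\gamma$ for every $G$. In that case $(0,1)$ and $(1,0)$ cannot both be realized, and $\Fc(a,L)$ shatters no pair of graphs.

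\end{document}
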